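# Stallings meets Steiner: listing cheap Steiner trees for few terminals in time near-linear in input and output

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic algorithm that lists all inclusion-wise minimal Steiner trees up to a given cost in an undirected graph with nonnegative edge costs. For $k$ terminals, $m$ edges and an output of $N$ edges, its total run time is $O(3^k k^2 (m+N)\log^2(m+N))$. For every fixed $k$, this is optimal for explicit output up to logarithmic factors. For integral costs, a randomized variant finds the $K$ cheapest trees, with high probability at the price of one more logarithmic factor. The main tool is the Stallings folding of all trees to be listed, which we compute without knowing these trees.

## 1 Introduction

Let $G$ be a simple connected undirected graph with costs $c:E(G)\to\mathbb R_{\ge0}$, let $R\subseteq V(G)$ be a set of at least two terminals, and let $B$ be a number. A *solution* is a tree in $G$ that contains $R$, has only terminals as leaves, and costs at most $B$. We study the problem of listing all solutions. We write $n=|V(G)|$, $m=|E(G)|$ and $k=|R|$, and $N$ is the total number of edges of all solutions. Costs can be added, subtracted and compared in constant time.

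One optimum Steiner tree can be found in $O(3^kn+2^k(m+n\log n))$ time by the dynamic program of Dreyfus and Wagner [3], in the version of Erickson, Monma and Veinott [6]. Hougardy, Silvanus and Vygen [7] made this approach practical. They also observed that it can enumerate near-optimum trees, and that in practice the extra work is proportional to the output. Their paper gives no such guarantee, and unrolling the recursion does not provide one. The recursion also describes trees that run into themselves, and a cheap clique attached at one vertex can create exponentially many of these without creating a solution.

Kimelfeld and Sagiv [9] list the trees in order of cost with polynomial delay for fixed $k$. Kobayashi, Kurita and Wasa achieve delay $O(n+m)$ if there is no cost bound [10], and they also treat approximate cost bounds [11]. See [2] for listing only the optimum trees and [13] for an approach by decision diagrams.

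For $k=2$, the classical bound is $O(m+n\log n)$ per path [8, 12]. Optimal algorithms exist if there is no cost bound [1] or if vertices may be repeated [5]. For general $B$ and $k\ge3$, the published bounds we know charge at least one search of the whole graph to each tree.

We prove that total time $O(3^kk^2(m+N)\log^2(m+N))$ suffices (Theorem 13). Thus the behavior observed in [7] can be guaranteed on every instance, up to logarithmic factors and a factor with the same exponential base as for finding one tree.

Our plan is to branch, and to shrink each subproblem until its size is proportional to its number of solutions. Eppstein [4] used such a reduction for spanning trees. For Steiner trees, deleting unused edges and merging edges in series does not achieve this.

For an example, take the unit grid on $\{0,\dots,K\}^2$ and three terminals. For $1\le i\le K$, join the first terminal to $(0,i)$ and the second to $(i,0)$, both at cost $4K-i/2$. Join the third to $(K+1-i,i)$ at cost $4K$. There are exactly $K$ optimum trees, each using part of one row and one column. Yet their union has $K(K-1)/2$ grid vertices of degree four.

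We therefore replace $G$ by a graph that maps to $G$ and in which such crossings are pulled apart. It arises from disjoint copies of the solutions by identifying equal terminals and folding in the sense of Stallings [14]. Folding never increases the cyclomatic number, so this graph has few branchings. Our main step is to construct it directly, by combining the Dreyfus–Wagner recursion with the disjoint paths algorithm of Suurballe and Tarjan [15].

Section 2 describes how to list all paths between terminals that occur in solutions. Its reduction step is developed in Sections 3 and 4. Section 5 assembles the paths into trees.

## 2 The Algorithm

We attach a new leaf to each terminal by an edge of cost zero and make these leaves the terminals. This changes $n$, $m$ and $N$ by constant factors.

Suppose a tree has only terminals as leaves and lies in a connected graph $S$. We can extend it to a spanning tree of $S$ and then strip off non-terminal leaves, without losing any of its edges. We call this *completing* the tree in $S$.

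Fix $r_0\in R$ and call the other terminals *sources*. A *spine* is a path from $r_0$ to a source that is contained in a solution.

An *immersion* is a graph homomorphism $\pi:U\to G$ that maps the edges at each vertex to distinct edges. A *lift* of a subgraph $S$ of $G$ is a homomorphism $\lambda:S\to U$ such that $\pi\circ\lambda$ is the identity. We will often use *unique lifting*: two homomorphisms from a connected graph to $U$ coincide if they agree at one vertex and have the same composition with $\pi$.

A subproblem fixes an initial part of the spine and is stored as follows.

**Definition 1.** A *sketch* consists of:

1. A path $Q$ in $G$ from $r_0$ to a vertex $u$ that is not a source.
2. An immersion $\pi:U\to G$. The vertex $u$ has exactly one preimage, the other vertices of $Q$ have none, and each source has at most one. These preimages keep their names and are the *terminals* of $U$. Edges inherit their costs from $G$.
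3. A partition of $E(U)$ into paths, called *segments*, whose inner vertices are non-terminals of degree two. Their ends and $u$ are the *nodes*. The *size* of the sketch is the number of segments. Isolated vertices other than $u$ are dropped.
4. For each $\emptyset\ne I\subsetneq R$, a *lane* $U_I=U_{R\setminus I}$, which is a union of segments on which $\pi$ is injective. Every segment belongs to some lane.
5. Numbers $p(J)\in\mathbb R_{\ge0}\cup\{\infty\}$ for all $J\subseteq R$ with $r_0\in J$.

We write $H=\pi(U)$. The terminals of $H$ are $u$ and the sources in $H$. The number $p(J)$ pays for $Q$ and for connecting $J$ to it.

Let $X$ be a connected subgraph of $U$ or $H$, and let $\emptyset\ne J\subseteq R$. If $r_0\notin J$, then $X$ *serves* $J$ if it contains $J$, and we set $c_J(X)=c(X)$. If $r_0\in J$, then $X$ serves $J$ if it contains $u$, and we set
$$c_J(X)=c(X)+\min\{p(J') : r_0\in J'\subseteq J,\ J\setminus J'\subseteq V(X)\}.$$
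If $X_1$ and $X_2$ serve disjoint sets $I_1$ and $I_2$ and are joined by a walk $A$, then
$$c_{I_1\cup I_2}(X_1\cup A\cup X_2)\le c_{I_1}(X_1)+c(A)+c_{I_2}(X_2).\tag{1}$$

Let $d(x,J)$ be the minimum of $c_J(X)$ over all connected $X\subseteq U$ that serve $J$ and contain $x$. Define $d_H$ in the same way in $H$. Then $d_H(\pi(x),J)\le d(x,J)$.

In a sketch of size $z\ge1$, the algorithm of [6] computes $d$ at all nodes in $O(3^kz\log(z+1))$ time. It treats segments as edges and uses $p$ as initial values at $u$.

Let $T$ be a solution that contains $Q$ and an edge $e$ of $H$ at $u$. The edge $e$ and the component of $T-u$ that it enters form a *branch* $F$. Let $J_F$ consist of $r_0$ and the sources outside $F$. Deleting an edge of $F$ from $T$ splits $R$ into two sets $I$ and $R\setminus I$, and we call $U_I$ the lane of that edge.

**Definition 2.** A sketch is *valid* if the following hold.

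- **(a)** If $p(J)<\infty$, then some connected subgraph of $G$ of cost at most $p(J)$ contains $Q$ and $J$.
- **(b)** Every branch $F$ satisfies $c(F)+p(J_F)\le B$ and has a lift to $U$ that maps each edge into its lane.
- **(c)** Let $I_1,I_2,I_3$ be nonempty sets that partition $R$. If $x_1\in V(U_{I_1})$ and $x_2\in V(U_{I_2})$ are distinct and $\pi(x_1)=\pi(x_2)$, then
$$\sum_{i=1}^3\min\{d(x_1,I_i),\,d(x_2,I_i)\}>B.$$

Condition (c) allows a crossing to be pulled apart only if meeting there would exceed the budget.

A *tail* is a path $P$ from $u$ to a source such that the first edge of $P$ is in $H$ and $Q+P$ is a spine. Let $\mathcal P$ be the set of tails. Each tail lies in a branch, and hence in $H$. The following reduction is proved in Section 4.

**Theorem 3.** *Given a valid sketch of size $z\ge1$, we can compute in $O(3^kz\log(z+1))$ time a valid sketch with the same $Q$, $p$ and $\mathcal P$ whose size is at most $3|\mathcal P|$. As a path in $G$, each segment of a new lane is a concatenation of segments of the corresponding old lane.*

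The algorithm is shown in Figure 1. In the first call, $Q$ is the single vertex $r_0$, the graph $U$ and all lanes equal $G$, and every edge is a segment. We set $p(\{r_0\})=0$ and all other values of $p$ to $\infty$.

```
Procedure explore(sketch)
 1  reduce the sketch by Theorem 3
 2  if no segment ends in u then return
 3  if at least two segments end in u then
 4      divide them into two sets whose sizes differ by at most one
 5      for each of the two sets, explore the sketch without this set
 6  else let A be the segment at u, and let w be its other end
 7      append π(A) to Q
 8      if w is a source then record Q and return
 9      replace p by d(w, ·), and then set u := w
10      delete each segment having a vertex other than w with image on Q
11      explore the resulting sketch
```
**Fig. 1.** Listing the spines.

**Theorem 4.** *The algorithm records exactly the spines, each of them once. It runs in $O(3^k(m+M)\log^2(m+M))$ time, where $M$ is the total number of edges of all spines.*

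*Proof.* We say that a call is responsible for the spines $Q+P$ with $P\in\mathcal P$. The first sketch is valid, and the first call is responsible for all spines. By (b) and Theorem 3, line 2 returns if and only if $\mathcal P=\emptyset$.

Line 5 preserves (c), since deletions do not decrease $d$. It preserves (b), since a branch has only one edge at $u$. The tails are partitioned between the two calls.

In line 6, every lifted branch begins with $A$. So all spines of the call begin with $Q+\pi(A)$, and line 8 is correct. We now check that lines 9 and 10 preserve validity. Here $d$ and $p$ denote the old values.

- A connected subgraph of $U$ that contains the old vertex $u$ and $w$ also contains $A$. This gives (a).
- Let $T$ be a solution containing $Q+\pi(A)$, and let $F$ be its old branch. Let $F'$ be the part of $F$ that begins with an edge at $\pi(w)$ outside $\pi(A)$. The lift of $F'$ is a union of segments, none of which is deleted. The rest of $F$ shows that $d(w,J_{F'})\le c(F)-c(F')+p(J_F)$. Hence (b) holds, and the next call is responsible for the same spines.
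- A subgraph that uses the new value $d(w,J')$ at $w$ can be joined with an old subgraph attaining that value. So no value of $d$ decreases, which gives (c).

We turn to the run time. Reducing does not increase the degree of $u$, which is less than $n$. Therefore, at most $(\lceil\log_2n\rceil+1)j$ calls are responsible for a spine with $j$ edges. The sum of $|\mathcal P|$ over all calls is thus $O(M\log n)$. Each call passes at most two sketches of size at most $3|\mathcal P|$ to its children. By Theorem 3, all lines other than 7 and 10 fit into the claimed time.

Segments store their paths by pointers to the concatenated pieces, so line 7 takes time linear in the number of appended edges. Each nonempty prefix of a spine is created once, so at most $M$ edges are appended in total.

For line 10, we keep one disjoint-set structure on $V(G)$ per lane. The images of the inner vertices of each segment of that lane form one set. Concatenations become unions, which we perform by size and undo when returning from a call. In line 10, we mark each appended vertex and its set in every lane. We then test the ends and one inner vertex of each segment. This takes $O(2^k\log n)$ time per appended vertex and per segment. ∎

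## 3 Pruning

Throughout this section and the next, we fix a valid sketch of size $z\ge1$. We first remove from each lane the segments that cannot be used within the budget.

For a connected graph with at least two terminals, the *core* is the union of all paths between two distinct terminals.

**Lemma 5.** *A path with both ends in the core lies in the core.*

*Proof.* Subdivide an edge of the path by a vertex $y$, and let $x\ne y$ be any vertex. One of the two halves of the path avoids $x$. Its end lies on a path between two terminals, and so it reaches a terminal without visiting $x$. Thus no vertex separates $y$ from the terminals. By Menger's theorem, $y$ lies on a path between two distinct terminals. ∎

The *$J$-terminals* are the sources in $J$, together with $u$ if $r_0\in J$. A *$J$-tree* is a tree that serves $J$ and whose vertices of degree at most one are $J$-terminals.

We define labels $l(v,J)$ for all nodes $v$ and all $\emptyset\ne J\subsetneq R$, in order of increasing $|J|$. They estimate the cost of a $J$-tree that passes through $v$. Take the minimum of the following values:

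- $0$, if $v$ is a source and $J=\{v\}$;
- $p(J)$, if $v=u$ and $r_0\in J$;
- $l(v_1,I_1)+c(A)+l(v_2,I_2)$, where the nonempty sets $I_1,I_2$ partition $J$, and $A$ is a path from a node $v_1$ to a node $v_2$ that contains $v$ and has all its edges in $U_{I_1}\cup U_{I_2}$. The path may be a single vertex.

If this minimum plus $d(v,R\setminus J)$ exceeds $B$, we set $l(v,J)=\infty$. Otherwise, $l(v,J)$ is the minimum. Here $d$ acts as a future cost in the sense of [7].

The *pruned lane* $U'_I$ consists of the segments on all paths $A\subseteq U_I$ between nodes $v_1$ and $v_2$ with
$$l(v_1,I)+c(A)+l(v_2,R\setminus I)\le B.\tag{2}$$

**Lemma 6.** *The labels and pruned lanes can be computed in $O(3^kz\log(z+1))$ time.*

*Proof.* We use the theorem of Suurballe and Tarjan [15]. Consider a digraph with $a$ arcs of nonnegative length and a vertex $s$. In $O(a\log a)$ time, one can find for all $v$ simultaneously the minimum total length of two arc-disjoint $s$-$v$-paths. Splitting vertices gives the same bound for internally vertex-disjoint paths.

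For disjoint nonempty sets $I_1$ and $I_2$, we build a digraph on the nodes and one midpoint for each segment of $U_{I_1}\cup U_{I_2}$. A midpoint is joined to the two ends of its segment in both directions, at half the cost of the segment. We add vertices $s,s_1,s_2$, arcs $(s,s_i)$ of length zero, and arcs $(s_i,v)$ of length $l(v,I_i)$ whenever this is finite.

Pairs of internally disjoint paths from $s$ to a node or midpoint correspond exactly to the paths $A$ through it. This yields the labels if $I_1\cup I_2\ne R$, and the pruned lanes otherwise. There are fewer than $3^k$ pairs of sets. ∎

A *witness* for $I$ is a triple $(X,A,Y)$ in $H$, where $X$ is an $I$-tree, $Y$ is an $(R\setminus I)$-tree, $A$ is a path from a vertex of $X$ to a vertex of $Y$, and
$$c_I(X)+c(A)+c_{R\setminus I}(Y)\le B.$$
The three parts may intersect arbitrarily.

**Lemma 7.** *The image of each segment of $U'_I$ lies on the path of a witness for $I$.*

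*Proof.* By (1) and induction, $d(v,J)\le l(v,J)$. We claim that if $l(v,J)$ is finite, then $H$ contains a $J$-tree $X$ through $\pi(v)$ with $c_J(X)\le l(v,J)$. The lemma then follows from (2), since $\pi$ is injective on $U_I$.

We use induction on $|J|$. For the first two kinds of values, a single vertex suffices. So let $l(v,J)=l(v_1,I_1)+c(A)+l(v_2,I_2)$, and let $A_i$ be the part of $A$ from $v_i$ to $v$.

Suppose that vertices $x_1$ of $A_1-v$ and $x_2$ of $A_2-v$ have the same image. They are distinct, so one lies in $U_{I_1}$ and the other in $U_{I_2}$. Cutting $A$ at $x_1$, $v$ and $x_2$ gives
$$d(x_1,I_1)+d(x_2,I_2)+d(x_1,R\setminus J)\le l(v,J)+d(v,R\setminus J)\le B.$$
This contradicts (c).

Hence the walks $\pi(A_1)$ and $\pi(A_2)$ share only $\pi(v)$. Their union contains a path $A'$ from $\pi(v_1)$ to $\pi(v_2)$ through $\pi(v)$. Let $X_1$ and $X_2$ be the trees given by induction, and apply Lemma 5 to $X_1\cup A'\cup X_2$ with its $J$-terminals. It shows that $\pi(v)$ lies on a path between two $J$-terminals. Completing this path gives the required tree by (1). ∎

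A *key vertex* of a tree is a vertex whose degree is not two. The key vertices divide the tree into *key paths*.

**Lemma 8.** *Every key path of a lifted branch lies in its pruned lane.*

*Proof.* Let $F$ be a lifted branch. Its key vertices are nodes. Let the leaf $u$ represent $J_F$, and let each other leaf represent itself. The leaves then partition $R$. Give a subtree the weight of its edges, plus $p(J_F)$ if it contains $u$.

A *side* at a key vertex $v$ is defined as follows. If $v$ is a leaf, it is $v$ itself. Otherwise, it is the union of at least two, but not all, of the subtrees that begin with the edges at $v$. We claim that if the leaves of $F$ in a side at $v$ represent $J$, then $l(v,J)$ is at most the weight of that side.

The rest of $F$ bounds $d(v,R\setminus J)$. So by (b), a value of at most this weight is never replaced by $\infty$. This proves the claim for leaves.

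For other vertices, we use induction on $|J|$. Choose one subtree of the side, representing $I_1$, and set $I_2=J\setminus I_1$. This subtree consists of a key path in $U_{I_1}$ and a side at its other end $v_1$. If only one subtree remains, define $v_2$ in the same way. Otherwise, the remainder is a side at $v_2=v$. The path from $v_1$ to $v_2$ in $F$ is admissible in the definition of $l(v,J)$, which proves the claim.

Each key path joins two sides that together make up the rest of $F$. By (b), it satisfies (2). ∎

## 4 Folding

Consider a graph with a homomorphism to $G$. A *fold* takes two edges that have a common end and the same image, and identifies them along with their other ends [14]. Folding as long as possible produces an immersion. A homomorphism into an immersed graph that respects the maps to $G$ remains well-defined after a fold.

Assume for now that $\mathcal P\ne\emptyset$. Take disjoint copies of all tails, identify the copies of each terminal, and fold as long as possible. Call the result $\hat H$. It is connected, every tail lifts to it, and each of its terminals is the only preimage of its image. Hence a connected subgraph of $H$ containing a terminal has at most one lift to $\hat H$. In the next four lemmas, all lifts are to $\hat H$.

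**Lemma 9.** *In $\hat H$, the degrees of the terminals and of the other vertices of degree at least three sum to at most $6|\mathcal P|$.*

*Proof.* Suppose that $q$ sources occur. Before folding, the cyclomatic number is $|\mathcal P|-q$. A fold removes one edge and at most one vertex, so it does not increase this number. Thus $\sum_v(\deg v-2)\le2(|\mathcal P|-q)-2$.

Sources have degree one, and non-terminals have degree at least two. It follows that
$$q+\deg u+\sum_{v\text{ non-terminal}}(\deg v-2)\le2|\mathcal P|.$$
Finally, $\deg v\le3(\deg v-2)$ whenever $\deg v\ge3$. ∎

**Lemma 10.** *Let $S\subseteq H$ be connected, contain $u$ and a source, and satisfy $c_R(S)\le B$. Then every path in $S$ from $u$ to a source is a tail, and the core of $S$ lifts.*

*Proof.* By (a), $S\cup Q$ lies in a connected subgraph of $G$ that contains $R$ and costs at most $B$. If $P\subseteq S$ leads from $u$ to a source, then completing $Q+P$ in this subgraph gives a solution. So $P$ is a tail.

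Any path $A\subseteq S$ between two terminals can be completed in $S$ to a tree that is a union of tails. Their lifts agree on common initial parts, so $A$ has a lift $\lambda_A$.

Fix a spanning tree $T$ of $S$, rooted at $u$. We claim that for each vertex $y$ of $A$, the path $T[u,y]$ has a lift ending in $\lambda_A(y)$. Then all $\lambda_A$ agree, and together they lift the core.

We use induction on $|E(A)\setminus E(T)|$. Suppose the claim fails, and choose a failing vertex $y$ of minimum depth. It is not a terminal, and the edge to its parent is not in $A$. Follow $T$ upwards from $y$ to the first other vertex $x$ that lies on $A$ or equals $u$.

If $x$ lies on $A$, replace $A[x,y]$ by $T[x,y]$. The new path has fewer edges outside $T$, and it shares with $A$ a subpath from $y$ to a terminal. Induction and unique lifting give the claim for $y$.

Otherwise, $x=u$ is not on $A$. Then $T[u,y]$ followed by either half of $A$ is a tail. Its lift agrees with $\lambda_A$ on that half, which again gives the claim for $y$. ∎

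The first assertion of Lemma 10 does not use the assumption $\mathcal P\ne\emptyset$. By Lemma 5, the union $X\cup A\cup Y$ of a witness equals its own core. So every witness lifts. We next show that different witnesses lift consistently.

An *optimum tree* for $(x,I)$ is a tree $O\subseteq H$ attaining $d_H(x,I)$ whose leaves are $I$-terminals or $x$. It consists of the $I$-tree spanned by its $I$-terminals and a path from that tree to $x$. This path, which may be trivial, is a shortest path in $H$.

**Lemma 11.** *Let $(X,A,Y)$ be a witness for $I$ with lift $\lambda$, and let $x\in V(A)$. Every optimum tree for $(x,I)$ has a lift, and this lift maps $x$ to $\lambda(x)$.*

*Proof.* Let the optimum tree consist of the $I$-tree $X'$ and the path $P$ from $v'\in V(X')$ to $x$. Let $A$ lead from $v\in V(X)$ to $w\in V(Y)$, and let $y$ be the first vertex of $P$ on $A$. Optimality gives
$$c_I(X')+c(P[v',y])\le c_I(X)+c(A[v,y]).$$
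Hence $(X',\,P[v',y]+A[y,w],\,Y)$ is a witness. It shares $A[y,w]\cup Y$ with the given one, so its lift maps $y$ to $\lambda(y)$. This provides a lift of $X'\cup P[v',y]$.

Now cut $P[y,x]$ at all its vertices on $A$. Consider one piece, with ends $a$ and $b$, where $a$ precedes $b$ on $A$. The piece is a shortest path, so substituting it for $A[a,b]$ gives another witness. This witness contains $X\cup A[v,a]$ and $A[b,w]\cup Y$. Its lift therefore maps the piece to a path between $\lambda(a)$ and $\lambda(b)$. Concatenating these lifts proves the lemma. ∎

In particular, $\lambda(x)$ is the same for all witnesses for $I$ whose path contains $x$. We denote it by $\lambda_I(x)$. Reversing a witness shows that $\lambda_I=\lambda_{R\setminus I}$.

**Lemma 12.** *Let $I_1,I_2,I_3$ be nonempty sets that partition $R$, and let $\sum_i d_H(x,I_i)\le B$. If $\lambda_{I_1}(x)$ and $\lambda_{I_2}(x)$ are both defined, they are equal.*

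*Proof.* Let $O_i$ be an optimum tree for $(x,I_i)$. By Lemma 10, the core $C$ of $O_1\cup O_2\cup O_3$ lifts.

By Lemma 5, all paths in this union from $x$ to a terminal first meet $C$ in the same vertex $y$, and they stay in $C$ afterwards. So $O_i$ consists of a subtree of $C$ containing $y$ and all terminals of $O_i$, and an $x$-$y$-path that meets $C$ only in $y$. By optimality, each of these paths is a shortest path. We may therefore assume that $O_1$ and $O_2$ use the same one.

By Lemma 11, both trees lift. Their lifts agree with that of $C$ at $y$, and hence with each other at $x$. ∎

We can now construct $\hat H$ without knowing the tails.

*Proof of Theorem 3.* Compute $d$ and the pruned lanes. If all pruned lanes are empty, then $\mathcal P=\emptyset$ by Lemma 8, and we return the sketch with the single vertex $u$. Otherwise, $\mathcal P\ne\emptyset$ by Lemmas 7 and 10.

Take disjoint copies of the pruned lanes, one for each pair $\{I,R\setminus I\}$, and proceed as follows.

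1. Identify all copies of each terminal.
2. For each partition of $R$ into nonempty sets $I_1,I_2,I_3$ and each node $v$ of $U'_{I_1}\cap U'_{I_2}$ with $\sum_i d(v,I_i)\le B$, identify the copies of $v$ in these two lanes.
3. Fold as long as possible, and let $U^*$ be the component of $u$.

Since $U$ is immersed, only copies of the same vertex or edge of $U$ are identified. So there is a natural homomorphism $\rho:U^*\to U$.

*Branches lift to $U^*$.* By Lemma 8, each key path of a branch has a copy in its lane. Suppose two key paths meet in $v$ and lead from $v$ towards the terminal sets $I_1$ and $I_2$. By (b), the condition of step 2 holds at $v$. So the copies are joined there, and the whole branch lifts.

*The graph $U^*$ is isomorphic to $\hat H$.* All tails lift to $U^*$, which gives a homomorphism $\hat H\to U^*$.

Conversely, map the copy of a vertex $x$ of $U'_I$ to $\lambda_I(\pi(x))$. By Lemmas 7 and 11, this defines a homomorphism on each pruned lane. It respects step 1 because terminals have unique preimages. It respects step 2 by Lemma 12, and step 3 because $\hat H$ is immersed. This gives a homomorphism $U^*\to\hat H$.

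Both homomorphisms fix $u$ and respect the maps to $G$. By unique lifting, they are inverse to each other.

*The new sketch.* We cut $U^*$ into segments at its terminals and its vertices of degree at least three. By Lemma 9, there are at most $3|\mathcal P|$ segments. The new lane $U^*_I$ consists of the segments that lie entirely in the copy of $U'_I$.

Every lifted key path is a union of new segments, and these key paths cover $U^*\cong\hat H$. Hence every segment is a path and belongs to a lane, (b) holds, and $\mathcal P$ is unchanged. Condition (a) is unaffected.

To verify (c), let $x_1\in V(U^*_{I_1})$ and $x_2\in V(U^*_{I_2})$ have the same image in $G$, and suppose the sum in (c) is at most $B$. Applying $\rho$ does not increase $d$. So (c) for $U$ gives $\rho(x_1)=\rho(x_2)=:x$, and $\sum_i d(x,I_i)\le B$ holds in $U$. If $x$ is a node, step 2 gives $x_1=x_2$.

Otherwise, $x$ is an inner vertex of a segment $A$ of both pruned lanes. Let $a$ and $b$ be its ends, and let $t=c(A[a,x])$. Then
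$$d(x,I_i)=\min\{d(a,I_i)+t,\ d(b,I_i)+c(A)-t,\ \gamma_i\},$$
where $\gamma_i$ is the optimum among subgraphs containing all of $A$. This expression is concave in $t$. So one end of $A$ satisfies the condition of step 2, and step 3 folds the two copies of $A$ together. Again $x_1=x_2$.

*Run time.* Folds identify whole copies of old segments, so we never inspect inner vertices. Each class of copies of a node $v$ stores an array indexed by the old segments at $v$. Merging two classes takes $O(\deg v)$ time for these arrays and reveals the next folds.

There are fewer than $2^k$ merges per node. Relabeling the smaller class in each merge costs $O(k2^k)$ per node. Step 2 makes $O(3^kz)$ tests. Together with Lemma 6, this gives the claimed time. ∎

## 5 From Spines to Trees

As in [10], we build the solutions by attaching one terminal at a time. The lists of spines allow us to do so without searching $G$ again.

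**Theorem 13.** *In an undirected graph with nonnegative edge costs, all solutions can be listed deterministically, each once, in $O(3^kk^2(m+N)\log^2(m+N))$ total time.*

*Proof.* Let $R=\{t_1,\dots,t_k\}$. We apply Theorem 4 with each terminal as $r_0$. Each application has $M\le(k-1)N$, so together they fit into the claimed time. We store the spines starting in $t_i$ in a prefix tree $\mathcal T_i$, whose elements are their initial parts.

For $W\subseteq V(G)$ and $J\subseteq R$, let $h(W,J)$ be the minimum cost of an edge set that connects each terminal of $J$ to some vertex of $W$. The values for $|W|=1$ are computed by [6], and
$$h(W\cup W',J)=\min_{J'\subseteq J}\bigl(h(W,J')+h(W',J\setminus J')\bigr).\tag{3}$$
Thus we obtain $h(V(A),\cdot)$ in $O(3^k)$ time for each element $A$ of a prefix tree.

A *partial solution* of order $i$ is the subtree of a solution spanned by $t_1,\dots,t_i$. If a solution exists, the only partial solution of order 1 is the vertex $t_1$. Let $X$ be a partial solution of order $i<k$. Call $A\in\mathcal T_{i+1}$ *good* if it ends in $X$ and
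$$c(X)+c(A)+h(V(X)\cup V(A),R)\le B.$$

The extensions of $X$ of order $i+1$ are exactly the trees $X+A$, where $A$ is good and meets $X$ only in its last vertex. Indeed, such a tree can be completed to a solution. Conversely, the path added in an extension is an initial part of a spine from $t_{i+1}$ to $t_1$, and the rest of the solution bounds $h$.

If $A$ is good, then so is its initial part up to the first vertex of $X$, because the remaining edges of $A$ can be counted in $h$. Hence we need exactly the good elements that have no good proper ancestor. We find them by repeatedly taking the next good element in preorder and skipping its descendants.

By (3), an element $A$ that ends in $X$ is good if and only if some $J\subseteq R$ satisfies
$$c(A)+h(V(A),J)\le B-c(X)-h(V(X),R\setminus J).$$
The left side does not depend on $X$. For each vertex $y$ and each $J$, we store the elements ending in $y$ in a balanced tree, in preorder, with subtree minima of the left side. The next good element is then found by $2^k|V(X)|$ queries of logarithmic time. The values $h(V(X+A),\cdot)$ follow from (3).

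Each partial solution of order less than $k$ has an extension, so we perform at most two searches per extension. Distinct partial solutions of the same order lie in distinct solutions. All searches together therefore take $O(2^kkN\log(m+N))$ time. ∎

We finally prescribe the number of trees instead of their cost. Ties are broken by a standard isolation argument.

**Theorem 14.** *Let the costs be integers between $0$ and $C$, where $C\ge1$, and let $K\ge1$. A randomized algorithm returns $K$ cheapest inclusion-wise minimal Steiner trees in order of cost, or all of them if there are fewer. Its answer is always correct. With probability at least $1-1/n$, it takes*
$$O\bigl(3^kk^2(m+N)\log^2(m+N)\log(nCK)\bigr)$$
*time, where $N$ is the total number of edges of the returned trees.*

*Proof.* Set $Z=nmK^2$. Replace $c(e)$ by $nZc(e)+\xi_e$, where the $\xi_e$ are independent and uniform in $\{1,\dots,Z\}$. This refines the order of the trees.

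Suppose the trees of ranks $K$ and $K+1$ have equal new cost. Some edge $e$ lies in exactly one of them. Fix all perturbations except $\xi_e$. Their common cost is among the $K$ smallest costs of trees containing $e$, and among the $K$ smallest costs of trees avoiding $e$. This leaves at most $K^2$ values for $\xi_e$. So such a tie has probability at most $mK^2/Z=1/n$.

For $\tau=1,2,4,\dots$, we run the algorithm of Theorem 13 with a limit of $\tau$ steps. We first take $B$ to be the total cost of all edges. If this run finishes, we have all trees. Otherwise, binary search finds an integer $B$ such that the run for $B+1$ does not finish, while $B=0$ or the run for $B$ finishes. As soon as we have all trees or at least $K$ of them, we select and sort the answer.

If there are at most $K$ trees, the first run succeeds once $\tau$ reaches the bound of Theorem 13 for the returned trees. Otherwise, assume there is no tie, and let $B^*$ be the cost of the tree of rank $K$. Once $\tau$ reaches the same bound, every run with $B\le B^*$ finishes. The search then ends with $B\ge B^*$. Each value of $\tau$ requires $O(\log(nCK))$ runs. ∎

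## 6 Discussion

The first reduction is useful on its own. If there are $K$ solutions, it takes $O(3^km\log n)$ time and produces a graph with at most $3(k-1)K$ segments to which all of them lift. The example in Section 1 shows that no subgraph of $G$ can play this role, even for three terminals.

Our bounds concern total time and explicit output. The algorithm stores the spines, so its memory grows with the output, and we claim no bound on the delay between two trees. We have not implemented it. Lemmas 5 and 10 to 12 rely on the graph being undirected.

We leave open whether, for fixed $k\ge3$, an implicit list of the $K$ cheapest trees can be computed in time near-linear in $m+K$.
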